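# The Price of Bias in Multi-fidelity Information Gathering with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the information held by a biased simulator can an efficient algorithm extract? The multi-fidelity optimizer of Song, Chen and Yue spends part of its budget on cheap queries, chosen greedily for their mutual information with the target function. When the simulator's errors are correlated, this objective is not submodular, and the usual guarantee does not apply. We determine its approximability exactly, in terms of the ratio $\rho$ of bias variance to noise variance. Unless P = NP, the threshold for polynomial-time approximation is

$$c(\rho)=\sup_{u>0}\frac{\log\big(1+(1+\rho)u(1+u)\big)}{2\log(1+u)-u/(1+u)}.$$

It equals $1+\rho$ when the bias is at least as large as the noise, and is strictly greater than $1+\rho$ otherwise. Our algorithm is deterministic and allows unequal costs and arbitrary Gaussian dependence among fidelities. The matching hardness result holds already for one simulator with an independent additive bias.

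## 1 Introduction

A simulator tends to make related errors at different inputs, so the value of one run depends on which others are made. Suppose that it reports the target plus a large unknown constant. A single run then says almost nothing about the target, while two runs measure a difference of target values. With more complicated errors, the useful combinations of runs may be hard to find.

This difficulty arises in MF-MI-Greedy (Song et al., 2018). Before each expensive evaluation, that algorithm looks for a batch of low-fidelity queries that is as informative as possible about the target. Its authors regard the search for the best batch as prohibitive and substitute a greedy routine, Explore-LF. Their regret bound is expressed through the information that the routine happens to collect. It does not say how much was available, or whether another routine could have collected more.

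In this paper we answer both questions. Our contributions are the following.

- We formulate the exploration phase as an approximation problem governed by the bias-to-noise ratio $\rho$ (§3), and give an algorithm for it, Relax-LF (§4).
- We prove that Relax-LF comes arbitrarily close to the factor $c(\rho)$, and that every smaller factor is NP-hard to achieve. The threshold changes form at $\rho=1$ (§5.1).
- We show that, with equal costs, the greedy rule achieves a factor within an additive $0.6$ of the threshold. We also bound the extra budget that removes the dependence on $\rho$ (§5.2, §6).

## 2 Background and Related Work

### 2.1 Background on Gaussian Information Gain

Let $f$ and a vector $y$ be jointly Gaussian. Then

$$2\,\mathbb I(y;f)=\log\det\operatorname{Cov}(y)-\log\det\operatorname{Cov}(y\mid f).$$

Conditional covariances do not depend on the observed values, so this quantity can be computed before querying. We often use Hadamard's inequality: the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. Logarithms are natural, and $X_S$ is the principal submatrix of $X$ indexed by $S$.

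### 2.2 Selecting Informative Observations

**Greedy selection.** If observations are independent given the target, information gain is submodular and greedy selection obtains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978; Krause and Guestrin, 2005). Analyses of batch multi-fidelity learning (S. Li et al., 2022) and transductive active learning (Hübotter et al., 2024) rest on submodularity or a weak form of it (Das and Kempe, 2011). Bian et al. (2017) and Harshaw et al. (2019) bound the submodularity ratio of Bayesian A-optimal design, and our analysis of the greedy rule is of that kind. Harshaw et al. also prove a lower bound for general weakly submodular functions given by an oracle. It does not apply to explicit Gaussian models.

**Relaxation and rounding.** Liu et al. (2016) give relaxations and greedy methods for sensor selection under correlated noise. Y. Li et al. (2022) prove additive guarantees for the log-determinant objective without bias. The closest work to our algorithm is that of Dereziński et al. (2020), which builds on Nikolov et al. (2019). They round with a regularized determinantal distribution and obtain near-optimal designs when the budget is well above an effective dimension. We use their distribution, but compare two instances of it, one for the observations and one for the bias alone. No condition on the dimension is needed.

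**Hardness.** Krause and Guestrin (2005) prove a $1-1/e$ barrier for general graphical models, and Çivril and Magdon-Ismail (2013) reduce Label Cover to determinant maximization. We combine the many-prover games of Feige (1998) with the smoothing of Khot (2002), as Feldman et al. (2012) did. Our random-matrix estimate is a one-sided version, for dependent rows, of the deterministic equivalents of Hachem et al. (2007). We know of no earlier matching bounds for Gaussian information gain under correlated bias.

## 3 Problem Statement

**Fidelities and actions.** We use the model of Song et al. (2018). The functions $f_1,\dots,f_m$ form a multi-output Gaussian process, and $f_m$ is the target. An action $a=\langle x,\ell\rangle$ returns $f_\ell(x)$ plus independent Gaussian noise, whose variance we scale to one. A finite set $\mathcal A$ of low-fidelity actions is available. Action $a$ has an integer cost $\lambda_a\in[1,\lambda_{\max}]$, and $\lambda(S)=\sum_{a\in S}\lambda_a$.

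**Bias.** Let $G$ be the covariance matrix of the noiseless responses given the past observations. Let $\Omega$ be their covariance given both the past observations and $f_m$, so that $0\preceq\Omega\preceq G$. The instance has *bias ratio at most $\rho$* if $\Omega_{aa}\le\rho$ for all $a$. Throughout, we write

$$q=1+\rho.$$

In the additive model $f_\ell=f_m+\varepsilon_\ell$, it suffices that $\operatorname{Var}\varepsilon_\ell(x)\le\rho$. Further observations can only lower the bias ratio.

**Objective.** Twice the information that a batch $S$ provides about $f_m$ is

$$F(S)=\log\det(I+G_S)-\log\det(I+\Omega_S).$$

Given rational matrices $G,\Omega$, the costs and an integer budget $B$, we seek

$$\mathrm{OPT}=\max\{F(S):S\subseteq\mathcal A,\ \lambda(S)\le B\}.$$

An algorithm has *factor $c$* if it always returns a feasible batch with $F(S)\ge \mathrm{OPT}/c$.

**Remarks.** The budget is written in unary. Repeated queries can then be allowed by listing each action $B$ times. Both of our theorems hold with and without repetition.

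## 4 The Relax-LF Algorithm

Relax-LF has two phases. It first optimizes a fractional batch $\xi\in[0,1]^{\mathcal A}$, and then rounds one coordinate at a time. Write $\Xi=\operatorname{diag}(\xi)$, and extend the objective by

$$F(\xi)=\log\det(I+\Xi G)-\log\det(I+\Xi\Omega).$$

**Relaxation phase.** A fractional batch can collect far more information than any real batch of the same cost, by spreading its weight thinly. We compensate by inflating the costs. For a price $\beta\ge0$, we maximize the concave function

$$\Phi_\beta(\xi)=F(\xi)-q\sum_a\xi_a\big(e^{\beta\lambda_a}-1\big).$$

**Rounding phase.** Let $\mu_\xi(S)=\prod_{a\in S}\xi_a\prod_{a\notin S}(1-\xi_a)$. For $X\in\{G,\Omega\}$, define

$$Q_X(S)=\frac{\mu_\xi(S)\det(I+X_S)}{\det(I+\Xi X)},\qquad N_j(X,\xi)=\sum_{S:\,\lambda(S)=j}\mu_\xi(S)\det(I+X_S).$$

Since $\det(I+\Xi X)$ is affine in each $\xi_a$, the weights $Q_X$ sum to one. Let $\bar\lambda(\xi)$ be the mean cost under $Q_G$, and put

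$$\phi_j(\xi)=\log\frac{N_j(G,\xi)}{N_j(\Omega,\xi)}.$$

The numerator and denominator vanish together, in which case we set $\phi_j=-\infty$. If $\xi$ is the indicator of a batch $S$ of cost $j$, then $\phi_j(\xi)=F(S)$.

Let $B_0$ be a constant such that every $B\ge B_0$ satisfies $B\ge2\lambda_{\max}/\epsilon$ and $qB\,e^{-\epsilon^2B/(4\lambda_{\max})}\le\epsilon$.

> **Algorithm 1: Relax-LF**
>
> **Input:** $G$, $\Omega$, costs, budget $B$, accuracy $\epsilon\in(0,1/2)$.
>
> 1. If $B<B_0$, return an optimal batch by enumeration.
> 2. Set $\delta=\epsilon\max_aF(\{a\})$, and return $\emptyset$ if $\delta=0$. Set $J=\lceil qB/\epsilon\rceil$ and $\beta_i=i\delta/B$.
> 3. For $1\le i<J$, find $\xi^i$ with $\Phi_{\beta_i}(\xi^i)\ge\max\{0,\ \max\Phi_{\beta_i}-\delta\}$. Set $\xi^J=0$.
> 4. If $\bar\lambda(\xi^1)\le(1-\epsilon)B$, take $i=1$ and $\xi=\xi^1$. Otherwise take $i$ with $\bar\lambda(\xi^i)>(1-\epsilon)B\ge\bar\lambda(\xi^{i+1})$, and bisect the segment between these points to find $\xi$ with $(1-2\epsilon)B\le\bar\lambda(\xi)\le(1-\epsilon)B$.
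> 5. Choose $j\le B$ maximizing $\phi_j(\xi)$.
> 6. For each $a$ in turn, set $\xi_a$ to whichever of $0,1$ gives the larger $\phi_j(\xi)$.
>
> **Output:** $\{a:\xi_a=1\}$.

## 5 Theoretical Analysis

We first identify the approximation threshold and then compare the greedy rule with it. All proofs are in the Appendix.

### 5.1 The Approximation Threshold

**Definition 1 (Price of bias).** For $\rho\ge0$, let

$$c(\rho)=\sup_{u>0}\frac{\log(1+qu(1+u))}{\psi(u)},\qquad \psi(u)=2\log(1+u)-\frac{u}{1+u}.$$

To interpret this ratio, put $s=u(1+u)$ and consider $k$ queries of signal variance $qs$ about a $k$-dimensional target. The numerator is the value per query when the signals are orthogonal and the bias has been eliminated. The denominator is the limiting value per query when the signals point in random directions and the biases act as independent noise (Verdú and Shamai, 1999).

**Theorem 2.** *Fix a rational $\rho\ge0$, an integer $\lambda_{\max}$ and $\epsilon\in(0,1/2)$. On instances of bias ratio at most $\rho$, Relax-LF runs in deterministic polynomial time and returns $S$ with $\lambda(S)\le B$ and*

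$$F(S)\ge\big(1/c(\rho)-5\epsilon\big)\,\mathrm{OPT}.$$

**Theorem 3.** *For every $\rho\ge0$ and $1\le c'<c(\rho)$, achieving factor $c'$ on instances of bias ratio at most $\rho$ is NP-hard. This holds with unit costs, no past observations, and a single low fidelity $f_1=f_2+\varepsilon_1$, where $\varepsilon_1$ is independent of $f_2$.*

The reduction realizes the two situations described above. A satisfiable instance contains a batch whose signals are orthogonal and whose biases have low rank. In an unsatisfiable instance, no batch does appreciably better than random signals with independent biases.

**Proposition 4.** *If $\rho\ge1$, then $c(\rho)=1+\rho$. If $\rho<1$, then $1+\rho<c(\rho)\le2$.*

In particular, unless P = NP, no efficient method can guarantee the familiar fraction $1-1/e$ once $\rho>1/(e-1)$. Without a bound on $\rho$, no constant fraction can be guaranteed.

### 5.2 The Greedy Rule

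Explore-LF repeatedly adds the action with the largest marginal information per unit cost.

**Proposition 5.** *For disjoint batches $S$ and $T$,*

$$F(S\cup T)-F(S)\le q\sum_{a\in T}\big(F(S\cup\{a\})-F(S)\big).\tag{1}$$

*If $S$ is built by always adding a remaining action with the best marginal ratio, then $F(S)\ge(1-e^{-\lambda(S)/(qB)})\,\mathrm{OPT}$.*

With unit costs, $B$ greedy steps therefore have factor $1/(1-e^{-1/q})$. This number lies between $q+0.5$ and $q+0.6$, while $c(\rho)\ge q$. The selection rule of Song et al. is thus asymptotically optimal among efficient rules as $\rho\to\infty$.

The barrier concerns a fixed budget. If the bias is easy to learn, a few extra queries remove it.

**Corollary 6.** *Allow repetition, and fix a rational $\rho_0>0$. Suppose that $\log\det(I+\Omega_T)\le n\log(1+\rho_0)$ for every multiset $T$ of size $n$. Then in time polynomial in $n$ and the input, one can find a batch of cost at most $B+n\lambda_{\max}$ and value at least $(1/c(\rho_0)-5\epsilon)\,\mathrm{OPT}$, whatever the original bias ratio.*

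## 6 Examples

**Values of the threshold.** The table compares the two factors. Decimal entries are rounded numerical evaluations.

| $\rho$ | $0$ | $1/2$ | $1$ | $10$ |
|---|---|---|---|---|
| Threshold $c(\rho)$ | 1.27 | 1.58 | 2 | 11 |
| Greedy guarantee | 1.58 | 2.06 | 2.54 | 11.51 |

**A constant shift.** Song et al. motivate their method by a simulator that differs from the target by a constant. Let this constant have variance $\rho$, and let the target consist of $N$ independent values of variance $s$. Then

$$F(\{a\})=\log(1+s/q),\qquad F(\mathcal A)\ge(N-1)\log(1+s).$$

Taking $N$ large and $s$ small shows that the factor $q$ in (1) is sharp. Explore-LF stops at once if its first query falls below its threshold on information per unit cost. It can therefore pass over a batch that exceeds this threshold by a factor approaching $1+\rho$, and by (1) never by more.

This bias is also easy to learn. After any $n$ simulator runs the bias ratio is $\rho/(1+n\rho)<1/n$.

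## 7 Conclusion

We determined how well the exploration phase of multi-fidelity Bayesian optimization can be carried out in polynomial time. The threshold is an explicit function of the bias-to-noise ratio, equal to $1+\rho$ precisely when $\rho\ge1$. The result concerns information gain and worst-case covariances on a finite domain. We have not shown that the hard instances arise from stationary kernels in low dimension, or that more informative batches lower the cumulative regret.

## Appendix A. Proofs for §5

### A.1 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* As $u\to0$, we have $\psi(u)=u+O(u^3)$, so the ratio in Definition 1 is $q+q(1-q/2)u+O(u^2)$. Hence $c(\rho)\ge q$, with strict inequality if $q<2$.

Put $y=u/(1+u)$. Since $\log(1+y^2)\le y^2\le-2\log(1-y)-2y$,

$$\log(1+2u(1+u))=\log(1+y^2)-2\log(1-y)\le2\psi(u).$$

This gives $c(\rho)\le2$ for $q\le2$. For $q\ge2$, combine it with $\log(1+qs)\le\frac q2\log(1+2s)$. ∎

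*Proof of Proposition 5.* Conditioning on the observations in $S$ gives another instance of bias ratio at most $\rho$, so we may take $S=\emptyset$. With $K=G-\Omega$,

$$F(T)\le\log\det(I+K_T)\le\sum_{a\in T}\log(1+K_{aa})\le q\sum_{a\in T}\log(1+K_{aa}/q)\le q\sum_{a\in T}F(\{a\}).$$

The four steps use $(I+\Omega_T)^{-1}\preceq I$, Hadamard's inequality, concavity, and $\Omega_{aa}\le\rho$.

Now apply (1) to the unselected part of an optimal batch. Since $F$ is monotone, a greedy step of cost $\lambda_a$ gains at least $\lambda_a(\mathrm{OPT}-F(S))/(qB)$. Iterating proves the second claim. ∎

### A.2 Proof of Theorem 2

Write $c=c(\rho)\ge1$ and $\omega(y)=-\log(1-y)-y$.

**Lemma 7.** *For $r\ge0$ and $0\le y<1$,*

$$\log(1-y+r)\le(c-1)\,\omega(y)-y+c\log(1+r/q).$$

*Proof.* Choose $u\ge0$ with $qu(1+u)=r/(1-y)$. The convex function

$$x\mapsto e^x-1-x+\log(1+u(1+u)e^x)$$

is stationary at $e^x=1/(1+u)$, where it equals $\psi(u)$. Evaluating it at $e^x=1-y$ gives $\psi(u)\le\omega(y)+\log(1+r/q)$. Definition 1 gives $\log(1+r/(1-y))\le c\,\psi(u)$. Combine these bounds and add $\log(1-y)=-\omega(y)-y$. ∎

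**Lemma 8 (Relaxation).** *The function $\Phi_\beta$ is concave, and every batch $S$ satisfies*

$$\max_{\xi\in[0,1]^{\mathcal A}}\Phi_\beta(\xi)\ge F(S)/c-\beta\lambda(S).$$

*Proof.* Factor $G-\Omega=HH^\top$ and $\Omega=CC^\top$, with rows $h_a^\top$ and $b_a^\top$ respectively. For a matrix $U$, set

$$P(\xi,U)=I+U^\top U+(H-CU)^\top\Xi\,(H-CU).$$

Let $U_\xi=(I+C^\top\Xi C)^{-1}C^\top\Xi H$. Completing the square gives

$$P(\xi,U)=P(\xi,U_\xi)+(U-U_\xi)^\top(I+C^\top\Xi C)(U-U_\xi).$$

The matrix $P(\xi,U_\xi)$ is the Schur complement of the block $I+C^\top\Xi C$ in $I+[H\ C]^\top\Xi\,[H\ C]$. Therefore

$$F(\xi)=\log\det P(\xi,U_\xi)=\min_U\log\det P(\xi,U).$$

A minimum of concave functions is concave, which proves the first claim.

Let $\xi$ maximize $\Phi_\beta$. Put $U=U_\xi$, $P=P(\xi,U)$, and

$$z_a=P^{-1/2}(h_a-U^\top b_a),\qquad E=\sum_a\xi_az_az_a^\top,\qquad R=\sum_{a\in S}z_az_a^\top.$$

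Because $U$ is stationary, $\partial_aF(\xi)=\|z_a\|^2$. Also $I-E=P^{-1/2}(I+U^\top U)P^{-1/2}$ is positive definite, and

$$-\log\det(I-E)\le F(\xi).\tag{2}$$

Using the same $U$ for the indicator of $S$ gives

$$F(S)\le F(\xi)+\log\det(I-E+R).\tag{3}$$

Work in an eigenbasis of $R$. Let $r_i$ be its eigenvalues and $y_i\in[0,1)$ the diagonal entries of $E$. Three applications of Hadamard's inequality give

$$\log\det(I-E+R)\le\sum_i\log(1-y_i+r_i),$$

$$\sum_i\omega(y_i)\le-\log\det(I-E)-\operatorname{tr}E,$$

$$\sum_i\log(1+r_i/q)\le\sum_{a\in S}\log(1+\|z_a\|^2/q).$$

The last application is to the Gram matrix of the vectors $z_a$. Together with (2), (3) and Lemma 7, these yield

$$F(S)/c\le F(\xi)-\operatorname{tr}E+\sum_{a\in S}\log(1+\|z_a\|^2/q).\tag{4}$$

Let $\kappa_a=q(e^{\beta\lambda_a}-1)$. Optimality forces $\xi_a=1$ when $\|z_a\|^2>\kappa_a$, and $\xi_a=0$ when $\|z_a\|^2<\kappa_a$. Hence

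$$\operatorname{tr}E=\sum_a\xi_a\kappa_a+\sum_a(\|z_a\|^2-\kappa_a)_+.$$

Moreover, $\log(1+\|z_a\|^2/q)\le\beta\lambda_a+(\|z_a\|^2-\kappa_a)_+$. So the right side of (4) is at most $\Phi_\beta(\xi)+\beta\lambda(S)$. ∎

**Lemma 9 (Rounding).** *Let $p^X_a=Q_X(a\in S)$. Then $p_a^X\le\xi_a(1+X_{aa})$, and for $\beta\ge0$,*

$$\log\mathbb E_{Q_X}e^{\beta\lambda(S)}\le\sum_ap_a^X(e^{\beta\lambda_a}-1),\tag{5}$$

$$\mathbb E_{Q_G}\,\phi_{\lambda(S)}(\xi)\ge\Phi_\beta(\xi)+\beta\bar\lambda(\xi).\tag{6}$$

*Proof.* Write $X=YY^\top$, with rows $y_a^\top$, and let $M=I+Y^\top\Xi Y$. Summing $Q_X$ over the supersets of $T$ gives

$$Q_X(T\subseteq S)=\Big(\prod_{a\in T}\xi_a\Big)\frac{\det\big(M+\sum_{a\in T}(1-\xi_a)y_ay_a^\top\big)}{\det M}.$$

In particular,

$$p_a^X=\xi_a\big(1+(1-\xi_a)\,y_a^\top M^{-1}y_a\big)\le\xi_a(1+X_{aa}).\tag{7}$$

Hadamard's inequality gives $Q_X(T\subseteq S)\le\prod_{a\in T}p_a^X$. Expanding $e^{\beta\lambda(S)}=\sum_{T\subseteq S}\prod_{a\in T}(e^{\beta\lambda_a}-1)$ now proves (5).

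The laws of $\lambda(S)$ under $Q_G$ and $Q_\Omega$ have log-likelihood ratio $\phi_j(\xi)-F(\xi)$ at $j$. By Jensen's inequality,

$$\mathbb E_{Q_G}\big[\beta\lambda(S)-\phi_{\lambda(S)}(\xi)+F(\xi)\big]\le\log\mathbb E_{Q_\Omega}e^{\beta\lambda(S)}.$$

Apply (5) with $p_a^\Omega\le q\xi_a$ to obtain (6). ∎

*Proof of Theorem 2.* We may assume $B\ge B_0$, so every single action is affordable. Let $F_1=\max_aF(\{a\})\le\mathrm{OPT}$. By (1), $F(S)\le qF_1\lambda(S)$ for every $S$. We may therefore assume $F_1>0$, and every finite $\phi_j$ satisfies $0\le\phi_j\le qF_1j$.

*The fractional batch.* For every $i\le J$,

$$\Phi_{\beta_i}(\xi^i)\ge\max\{0,\ \mathrm{OPT}/c-\beta_iB-\delta\}.$$

For $i<J$ this is Lemma 8. For $i=J$ it holds because $\beta_JB\ge qF_1B\ge\mathrm{OPT}$.

In the first case of Step 4, we get $\Phi_{\beta_1}(\xi)\ge\mathrm{OPT}/c-2\delta$. In the second case, concavity and $\Phi_{\beta_i}\ge\Phi_{\beta_{i+1}}$ give

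$$\Phi_{\beta_i}(\xi)\ge\max\{0,\ \mathrm{OPT}/c-\beta_iB-2\delta\},$$

and so $\Phi_{\beta_i}(\xi)+\beta_i\bar\lambda(\xi)\ge(1-2\epsilon)(\Phi_{\beta_i}(\xi)+\beta_iB)$. In both cases, (6) yields

$$\mathbb E_{Q_G}\,\phi_{\lambda(S)}(\xi)\ge(1-2\epsilon)\,\mathrm{OPT}/c-2\delta.$$

*The budget.* Put $\theta=\epsilon/(2\lambda_{\max})$, so that $e^{\theta\lambda_a}-1\le(1+\epsilon/2)\theta\lambda_a$. Since $\bar\lambda(\xi)\le(1-\epsilon)B$, inequality (5) gives

$$\mathbb E_{Q_G}e^{\theta(\lambda(S)-B)}\le e^{-\epsilon^2B/(4\lambda_{\max})}.$$

As $\theta B\ge1$, every $j>B$ satisfies $j\le Be^{\theta(j-B)}$. The costs above $B$ thus contribute at most $qF_1Be^{-\epsilon^2B/(4\lambda_{\max})}\le\delta$ to the expectation of $\phi_{\lambda(S)}$. Step 5 therefore finds $j\le B$ with $\phi_j(\xi)\ge(1/c-5\epsilon)\,\mathrm{OPT}$.

*The output.* Both $N_j(G,\xi)$ and $N_j(\Omega,\xi)$ are affine in $\xi_a$. Their ratio is a weighted average of its values at those endpoints $\xi_a\in\{0,1\}$ where it is defined. So Step 6 never decreases $\phi_j$, and it ends at a batch of cost $j$ with the required value.

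*Running time.* Step 1 enumerates sets of bounded size. Step 3 maximizes an efficiently computable concave function on the cube to additive accuracy, which the ellipsoid method does in polynomial time. If the maximum is within the tolerance of zero, we use $\xi^i=0$.

By (7), $\bar\lambda$ is computable, with a Lipschitz constant polynomial in $|\mathcal A|$ and $\max_aG_{aa}$. Bisection therefore takes polynomially many steps. Finally, $N_j(X,\xi)$ is the coefficient of $z^j$ in

$$\det\big(I-\Xi+\operatorname{diag}(z^{\lambda_a})\,\Xi\,(I+X)\big),$$

and can be found by interpolation. ∎

### A.3 Proof of Theorem 3

Fix $u>0$ with $\log(1+qs)/\psi(u)>c'$, where $s=u(1+u)$. For a small $\epsilon>0$, set

$$D=\lceil1/\epsilon\rceil,\qquad t=D/\epsilon,\qquad \eta=\epsilon^2/(Dt^2).$$

Constants in $O(\cdot)$ depend only on $q$ and $u$ unless we say otherwise.

#### The starting problem

A *projection game* consists of a simple biregular bipartite graph $(V,W,\mathcal E)$, alphabets $\mathsf L,\mathsf R$, and maps $\pi_e:\mathsf L\to\mathsf R$. We write $e=(v_e,w_e)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v_e$ to the label of $w_e$.

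We use the following standard result (Arora et al., 1998; Raz, 1998; in regular form, Feige, 1998). For every $\eta_0>0$ there are fixed degrees and alphabets for which it is NP-hard to distinguish satisfiable games from games in which every labeling satisfies at most an $\eta_0$ fraction of the edges. The right degree is at least $1/\eta_0$, since one edge at each right vertex can always be satisfied.

**Lemma 10.** *Consider games of right degree $D$ in which, for each $v$ and $i\ne i'$, at most an $\eta$ fraction of the edges at $v$ have $\pi_e(i)=\pi_e(i')$. For some fixed left degree $d$ and fixed alphabets, it is NP-hard to distinguish the following cases.*

- *YES: the game is satisfiable.*
- *NO: for every labeling $\sigma$ of $V$, two random distinct edges $e,e'$ at a random $w\in W$ satisfy $\pi_e(\sigma(v_e))=\pi_{e'}(\sigma(v_{e'}))$ with probability at most $\eta$.*

*Proof.* Start from a game $(V_0,W_0,\mathcal E_0)$ with $\eta_0=\min\{\eta/2,1/D\}$, and let $h=\lceil1/\eta\rceil$. Take $V=V_0^h$, labeled by $h$-tuples of old labels.

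A new right vertex specifies a coordinate $l\le h$, old left vertices for the other $h-1$ coordinates, and $D$ distinct old edges with a common right endpoint. Its $D$ neighbors are obtained by inserting the left endpoints of these edges at coordinate $l$. The new projection applies the old one at coordinate $l$ and keeps the other coordinates. This game is simple and biregular, and it is satisfiable if the old one is.

Two labels that differ at some coordinate can have equal projections only if $l$ is that coordinate. This happens for a $1/h$ fraction of the edges at any vertex.

For the NO case, condition on $l$ and on the vertices at the other coordinates. Then $\sigma$ induces a labeling of $V_0$. Two independent edges at a random vertex of $W_0$ agree with probability at most $\eta_0$, because one of them could be used to label that vertex. Requiring the edges to be distinct at most doubles this probability. ∎

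#### The Gaussian model

Let $n\ge3$ be a constant chosen later. The budget is

$$k=|\mathcal E|\,n=|V|\,dn=|W|\,Dn.$$

The construction has the following ingredients.

- Independent standard Gaussian vectors $\theta_w\in\mathbb R^{Dn}$ and $Z_{w,j}\in\mathbb R^n$, for $w\in W$ and $j\in\mathsf R$.
- A matrix $O_{e,i}\in SO(n)$ for each edge $e$ and label $i\in\mathsf L$.
- A matrix $U_{w,j}\in SO(Dn)$ for each $w$ and $j$. It is cut into $D$ blocks $U_{e,j}$ of $n$ rows, one for each edge $e$ at $w$.
- A $d\times d$ orthogonal matrix $T$ with entries at most $\sqrt{2/d}$ in absolute value, such as the discrete cosine transform. At each $v$, we index its columns by the edges at $v$.

Each pair $\tau=(v,i)\in V\times\mathsf L$ gives a *bundle* of $dn$ inputs, in $d$ groups of size $n$. On group $\alpha$, the vectors of target values and biases are

$$f_2=\sqrt{qs}\sum_{e\ni v}T_{\alpha e}\,O_{e,i}\,U_{e,\pi_e(i)}\,\theta_{w_e},\qquad \varepsilon_1=\sqrt\rho\sum_{e\ni v}T_{\alpha e}\,O_{e,i}\,Z_{w_e,\pi_e(i)}.\tag{8}$$

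Each action queries $f_2+\varepsilon_1$ at one input, at unit cost. Its signal variance is $qs$ and its bias variance is $\rho$. The observations depend on $\theta$ only through $f_2$, so $F(S)=2\,\mathbb I(y_S;\theta)$.

In the YES case, let $S$ be the union of the bundles selected by a satisfying labeling. Then $|S|=k$, and only one label $j$ is used at each $w$. The target values on $S$ are $\sqrt{qs}$ times an orthogonal transformation of $\theta$, and $\Omega_S$ has rank at most $|W|n=k/D$. So for every choice of the matrices,

$$F(S)=\log\det\big(I+qs(I+\Omega_S)^{-1}\big)\ge(1-\epsilon)\,k\log(1+qs).\tag{9}$$

#### The NO case on average

**Lemma 11.** *Let all $O_{e,i}$ and $U_{w,j}$ be independent and Haar distributed. In the NO case, every fixed multiset $S$ of at most $k$ actions satisfies*

$$\mathbb E\,F(S)\le k\big(\psi(u)+O(\epsilon\log(1/\epsilon))\big).$$

*Proof.* Let $S$ contain $x_\tau dn$ actions from bundle $\tau$, so that $\sum_\tau x_\tau\le|V|$. Call $w$ *crowded* if it has a neighbor $v$ with $\sum_ix_{v,i}>t$. There are at most $d|V|/t=\epsilon|W|$ crowded vertices. Call an edge *live* if its right endpoint is not crowded.

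Two distinct pairs $(e,i)$ and $(e',i')$, with $e,e'$ live, *collide* if $w_e=w_{e'}$ and $\pi_e(i)=\pi_{e'}(i')$. They then belong to different bundles, because the graph is simple. For $\tau=(v,i)$, define

$$\chi_\tau=\sum_{\text{live }e\ni v}\ \ \sum_{(e',i')\text{ colliding with }(e,i)}x_{v_{e'},i'}.$$

Label each $v$ independently, with probabilities proportional to $x_{v,i}$ (arbitrarily if these all vanish). The NO condition bounds the collisions with $e\ne e'$, and the hypothesis on projections in Lemma 10 bounds those with $e=e'$. Thus

$$\sum_\tau x_\tau\chi_\tau\le t^2\eta\big(|W|D(D-1)+|V|d\big)=\epsilon^2|\mathcal E|.\tag{10}$$

*Step 1: removing the crowded vertices.* Let $\theta',Z'$ be the variables at crowded vertices, and let $\theta''$ be the rest of $\theta$. By the chain rule and the independence of the latent variables,

$$\mathbb I(y_S;\theta)\le\mathbb I(y_S;\theta'\mid\theta'',Z)+\mathbb I(y_S;\theta''\mid\theta',Z').$$

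The signal covariance in the first term has rank at most $\epsilon k$ and trace at most $qsk$. Therefore

$$F(S)\le\epsilon k\log(1+qs/\epsilon)+\log\frac{\det(I+\rho CC^\top+qsHH^\top)}{\det(I+\rho CC^\top)}.\tag{11}$$

Here $H$ and $C$ are the coefficient matrices of the two sums in (8), with rows indexed by $S$ and only live edges retained.

Pad each $U_{e,j}$ with zeros so that it acts on all of $\theta\in\mathbb R^k$. The rows of $H$ in bundle $\tau=(v,i)$ are then

$$H_\tau=\sum_{\text{live }e\ni v}A_{\tau,e}\,O_{e,i}\,U_{e,\pi_e(i)}.$$

The matrix $A_{\tau,e}$ is deterministic, and each of its rows is a coordinate vector multiplied by some $T_{\alpha e}$. In particular, $\|A_{\tau,e}\|_F^2\le2x_\tau n$.

*Step 2: the biases of different bundles are nearly independent.* Let $\Pi$ be the block diagonal part of $CC^\top$, with one block per bundle. Its blocks $\Pi_\tau=\sum_eA_{\tau,e}A_{\tau,e}^\top$ are deterministic and have diagonal entries at most one.

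An entry of $CC^\top$ outside these blocks has one term for each collision between the two bundles. Each term is $T_{\alpha e}T_{\alpha'e'}$ times the inner product of two independent uniform unit vectors in $\mathbb R^n$. These terms are independent and centered, with variance at most $4/(d^2n)$. By (10),

$$\mathbb E\|CC^\top-\Pi\|_F^2\le4n\sum_\tau x_\tau\chi_\tau\le4\epsilon^2k.$$

On positive semidefinite matrices of order at most $k$, the function $\log\det(I+\cdot)$ is $\sqrt k$-Lipschitz in the Frobenius norm. Replacing $CC^\top$ by $\Pi$ in (11) thus costs $O(\epsilon k)$ in expectation. It remains to show

$$\mathbb E\log\det(I+sX^\top X)\le k\psi(u)+O(\epsilon k),\qquad X=\sqrt q\,(I+\rho\Pi)^{-1/2}H.\tag{12}$$

*Step 3: second moments.* Put

$$m_{\tau,e}=\frac qn\big\|(I+\rho\Pi_\tau)^{-1/2}A_{\tau,e}\big\|_F^2\le2qx_\tau.$$

Let $X_\tau$ consist of the rows of $X$ in bundle $\tau$. Averaging $X_\tau^\top X_\tau$ over the matrices $O_{e,i}$ gives

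$$\Gamma_\tau=\sum_{\text{live }e\ni v}m_{\tau,e}\,U_{e,\pi_e(i)}^\top U_{e,\pi_e(i)}.$$

Its expectation $\Sigma_\tau$ is diagonal, with entry $m_{\tau,e}/D$ on the coordinates of $\theta_{w_e}$. Hence

$$\|\Sigma_\tau\|\le2qx_\tau/D,\qquad \|\Gamma_\tau-\Sigma_\tau\|_F\le2qx_\tau\sqrt{dn}.\tag{13}$$

The mean eigenvalue of $\Pi$ is at most one. By concavity, $\Sigma=\sum_\tau\Sigma_\tau$ satisfies

$$\operatorname{tr}\Sigma=q\operatorname{tr}\big(\Pi(I+\rho\Pi)^{-1}\big)\le k.$$

*Step 4: interpolation.* For $z\in[0,1]$, define

$$M=M(z)=I+szX^\top X+\frac{u(1-z)}{1+uz}\,\Sigma.$$

Then $M(1)=I+sX^\top X$ and $\log\det M(0)\le k\log(1+u)$. For a row $X_a$ of $X$, put $\zeta_a=sX_a(M-szX_a^\top X_a)^{-1}X_a^\top$. By the Sherman–Morrison formula,

$$\frac{d}{dz}\log\det M=\sum_{a\in S}\frac{\zeta_a}{1+z\zeta_a}-\frac{s\operatorname{tr}(\Sigma M^{-1})}{(1+uz)^2}.$$

The concave function $\zeta/(1+z\zeta)$ lies below its tangent at $\zeta=u$, which is $(\zeta+zu^2)/(1+uz)^2$. So

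$$\frac{d}{dz}\log\det M\le\frac{kzu^2+\sum_a\zeta_a-s\operatorname{tr}(\Sigma M^{-1})}{(1+uz)^2}.$$

We have $\int_0^1zu^2(1+uz)^{-2}dz=\log(1+u)-u/(1+u)$. Thus (12) follows once we show, uniformly in $z$, that

$$\mathbb E\sum_a\zeta_a\le s\,\mathbb E\operatorname{tr}(\Sigma M^{-1})+O(\epsilon k).\tag{14}$$

*Step 5: leaving out a bundle.* Let $M_\tau$ be $M$ with the rows $X_\tau$ omitted from $X$. Let $M'_\tau$ be obtained by also deleting, from the other bundles, the terms that collide with a term of $\tau$. The deterministic matrix $\Sigma$ is unchanged in both.

The matrix $M_\tau$ does not involve the matrices $O_{e,i}$ of bundle $\tau$, and $M'_\tau$ is independent of $\Gamma_\tau$. Since omitting rows increases the inverse,

$$\frac1s\,\mathbb E\sum_{a\in S\cap\tau}\zeta_a\le\mathbb E\operatorname{tr}(\Gamma_\tau M_\tau^{-1})=\mathbb E\operatorname{tr}(\Sigma_\tau M_\tau^{-1})+\mathbb E\operatorname{tr}\big[(\Gamma_\tau-\Sigma_\tau)(M_\tau^{-1}-M_\tau'^{-1})\big].\tag{15}$$

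The difference $M_\tau^{-1}-M^{-1}$ lies between $0$ and $I$ and has rank at most $dn$. By (13), the first term on the right of (15) is at most $\mathbb E\operatorname{tr}(\Sigma_\tau M^{-1})+2qx_\tau dn/D$.

For the second term we use the following bound, valid for $N\succeq I$:

$$\|(N+Y^\top Y)^{-1}-(N+Y'^\top Y')^{-1}\|_F\le2\|Y-Y'\|_F.$$

It follows from the resolvent identity, the decomposition $Y'^\top Y'-Y^\top Y=(Y'-Y)^\top Y'+Y^\top(Y'-Y)$, and $\|Y(N+Y^\top Y)^{-1}\|\le1$.

The deleted terms occupy disjoint blocks of $X$ and have total squared Frobenius norm at most $2qn\chi_\tau$. With (13), the second term of (15) is therefore $O(x_\tau n\sqrt{d\chi_\tau})$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_\tau x_\tau n\sqrt{d\chi_\tau}\le n\sqrt{d|V|\cdot\epsilon^2|\mathcal E|}=\epsilon k.$$

Also $\sum_\tau x_\tau dn/D\le\epsilon k$. Summing (15) over $\tau$ proves (14). ∎

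#### Fixing the matrices

We now choose the matrices deterministically so that the bound of Lemma 11 holds for all batches at once.

At most $\epsilon k$ distinct actions occur more than $D$ times in a batch $S$. Let $S_1$ consist of all their occurrences. By the chain rule, deleting $S_1$ lowers $F$ by at most

$$\log\det(I+G_{S_1})\le\epsilon k\log\big(1+(qs+\rho)/\epsilon\big).\tag{16}$$

It therefore suffices to treat batches with multiplicities at most $D$.

Each right vertex meets $D|\mathsf L|$ bundles, and within a bundle each sum in (8) has orthonormal coefficient rows. So for these batches, the spectra of $G_S$ and $\Omega_S$ lie in $[0,(qs+\rho)D^2|\mathsf L|]$. Choose a polynomial $p$, of degree $r$, within $\epsilon$ of $\log(1+x)$ on this interval. It does not depend on $n$ or on the game.

Let $F_v(S)$ be the sum of the diagonal entries of $p(G_S)-p(\Omega_S)$ over the actions at $v$. Then

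$$\Big|F(S)-\sum_vF_v(S)\Big|\le2\epsilon k.\tag{17}$$

The quantity $F_v(S)$ depends only on the ball of radius $2r+1$ around $v$, together with the matrices and the part of $S$ in that ball. It is a sum of boundedly many traces of products of matrices, each of bounded operator norm and of order at most a constant times $n$. Hence it is $C_1\sqrt n$-Lipschitz in the orthogonal matrices, for the Frobenius metric. The constants $C_1,C_2,C_3$ in this argument may depend on $\epsilon$, but not on $n$ or the game.

We use concentration of Haar measure (Meckes, 2019, Theorem 5.17). On a product of special orthogonal groups of orders at least $n$, an $L$-Lipschitz function exceeds its mean by $y$ with probability at most $\exp(-(n-2)y^2/(24L^2))$. Consequently,

$$F_v(S)\le\mathbb E\,F_v(S)+\epsilon n\tag{18}$$

fails with probability at most $e^{-C_2n^2}$, where $C_2>0$.

The graph has bounded degree. We can therefore color its vertices and edges greedily, with boundedly many colors, so that no color repeats within any such ball. Assign one independent Haar matrix to each pair of a color and a label, and use it wherever that pair occurs. Within each ball the matrices remain independent, so $\mathbb E\,F_v(S)$ is the same as in Lemma 11.

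Across all games, there are at most $e^{C_3n}$ possibilities for a colored ball with its projections, edge orderings and multiplicities. For a large constant $n$, a union bound gives one finite family of matrices satisfying (18) in all these cases. This family does not depend on the game, so it can be built into the reduction. By (17), (18) and Lemma 11, in the NO case all batches under consideration satisfy

$$F(S)\le k\big(\psi(u)+O(\epsilon\log(1/\epsilon))\big).\tag{19}$$

Finally, the coefficients in (8) come from a fixed finite set, and each row and column has boundedly many nonzero entries. Round them toward zero to rationals of a sufficiently high constant precision. No variance increases, so the bias ratio is at most $\rho$ and (16) still holds. For batches with multiplicities at most $D$, the value changes by at most $\epsilon k$. By (16), the bound (19) then holds for every feasible batch of the rounded instance.

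The reduction runs in polynomial time. For small enough $\epsilon$, the ratio between the YES value (9) and the NO value (19) exceeds $c'$, even after rounding. This proves Theorem 3. ∎

### A.4 Proof of Corollary 6

We apply the uncertainty sampling argument of Srinivas et al. (2010) to the bias. Start with $T=\emptyset$. While some action has noiseless response of variance above $\rho_0$, given $f_m$ and all observations so far, add that action to $T$. Each addition multiplies $\det(I+\Omega_T)$ by more than $1+\rho_0$, so the process stops with $|T|<n$.

Conditionally on the observations in $T$, the bias ratio is at most $\rho_0$. Run Relax-LF on this conditional instance with budget $B$, and let $S$ be its output. Let $S^*$ be optimal for the original instance, and put $\alpha=\max\{0,\,1/c(\rho_0)-5\epsilon\}\le1$. With unions taken as multisets, Theorem 2 gives

$$F(T\cup S)\ge F(T)+\alpha\big(F(T\cup S^*)-F(T)\big)\ge\alpha\,\mathrm{OPT}.\qquad∎$$
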